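\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title[H\"older's inequality and Gaussian decoupling]
{An application of H\"older's inequality to Gaussian decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Weber deduced from the Brascamp--Lieb inequality a decoupling inequality for
centered Gaussian vectors with positive definite covariance matrix, valid for
exponents at least twice the decoupling coefficient. We prove it, with the same
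constant, by comparing three Gaussian densities and applying H\"older's
inequality once. The proof works for all functions of the vector, not only for
products. For stationary sequences whose spectral density has an integrable
logarithm, Jensen's inequality then takes the place of the strong Szeg\H{o}
limit theorem.
\end{abstract}

\maketitle

\section{\bf Introduction-Results.}\label{s1}

Consider a centered stationary Gaussian sequence $\{X_j, j\in\Z\}$ with
covariance function $\gamma$, and suppose that
$p=\sum_{k\in\Z}|\gamma(k)|/\gamma(0)$ is finite. Klein, Landau and Shucker
\cite{KLS} showed that for all finite $J\subset\Z$ and all measurable
$f_j:\R\to\C$,
\begin{equation}\label{kls}
\Big|\E\prod_{j\in J}f_j(X_j)\Big|\le\prod_{j\in J}\big(\E|f_j(X_j)|^p\big)^{\frac1p}.
\end{equation}
Weber \cite[Th.\,1.2]{W1} obtained an inequality of this type without
stationarity, with a constant involving the determinant of the covariance
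matrix. His proof has three ingredients: the Brascamp--Lieb inequality
\cite{BL}, the log-concavity of the determinant, and Ostrowski's lower bound for
diagonally dominant determinants \cite{O}. The refinements in \cite{W2,W3} also
rest on the Brascamp--Lieb inequality.

Our purpose is to show that none of these ingredients is needed. We first recall
the coefficient used in \cite{W1}.

\begin{definition}
If $X=(X_1,\ldots,X_n)$ is a centered Gaussian vector whose components have
positive variances, its decoupling coefficient is
\[
p(X)=\max_{1\le i\le n}\ \sum_{j=1}^n\frac{|\E X_iX_j|}{\E X_i^2}\ \ge\ 1.
\]
\end{definition}

We write $Y=(Y_1,\ldots,Y_n)$ for a vector with independent components such that
$Y_i$ has the law of $X_i$ for each $i$.

\begin{theorem}\label{main}
Let $X$ be a centered Gaussian vector in $\R^n$ with positive definite
covariance matrix $C$ and variances $\sigma_1^2,\ldots,\sigma_n^2$. For a real
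number $p\ge 2p(X)$, put
\[
K=\frac{2^{\frac n2(1-\frac1p)}\big(\prod_{i=1}^n\sigma_i\big)^{\frac1p}}
{\det(C)^{\frac1{2p}}}.
\]
Then every measurable $F:\R^n\to\C$ satisfies
\begin{equation}\label{general}
\E|F(X)|\le K\,\big(\E|F(Y)|^p\big)^{\frac1p}.
\end{equation}
In particular, if $f_1,\ldots,f_n:\R\to\C$ are measurable and each
$\E|f_i(X_i)|^p$ is finite (as it is when $f_i\in L^p(\R)$), then
\begin{equation}\label{product}
\Big|\E\prod_{i=1}^nf_i(X_i)\Big|\le K\prod_{i=1}^n\big(\E|f_i(X_i)|^p\big)^{\frac1p}.
\end{equation}
\end{theorem}

Inequality \eqref{product} is Weber's theorem, with his range of $p$ and his
constant. Indicator functions in \eqref{general} give the following statement,
which for boxes is the upper bound in \cite[Cor.\,1.3]{W1}.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, every Borel set $A\subset\R^n$
satisfies $\Prob\{X\in A\}\le K\,\Prob\{Y\in A\}^{1/p}$.
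\end{corollary}

A second route to \eqref{product} is already available. Put
$D=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_n^2)$. Chen, Dafnis and Paouris
\cite[Th.\,1(i)]{CDP} proved that \eqref{product} holds with constant $1$
whenever $pD-C$ is positive semidefinite. This condition holds for $p\ge p(X)$,
by \eqref{rows} below, and $K\ge1$ by Hadamard's inequality. So for products
their theorem is stronger than Weber's, and we do not reprove it. It is
equivalent to the geometric Brascamp--Lieb inequality, and they give two proofs:
one by Gaussian integration by parts and iteration, the other along the
Ornstein--Uhlenbeck semigroup. Both require a smoothing argument. The proof
below involves no interpolation, differentiation or approximation.

Its tools are standard. Separating the $p$-th root of the density of $Y$ from
the density of $X$ is the first step in \cite{KLS} and \cite{W1}. Changing
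measure by H\"older's inequality is a familiar device, often phrased in terms of
R\'enyi divergence; see for instance \cite[Lemma 10]{OH}. Our contribution is
the observation that this device alone gives \eqref{product}, and that $K$ is
simply a ratio of Gaussian normalizing constants.

\medskip
We turn to stationary sequences. A spectral density $f$ is normalized by
$\gamma(k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ikt}f(t)\dd t$. When $\log f$ is
integrable, we set
\[
G(f)=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\log f(t)\dd t\Big\}.
\]

\begin{theorem}\label{stat}
Let $\{X_j,j\in\Z\}$ be a centered stationary Gaussian sequence with unit
variance, having a spectral density $f$ with $\log f\in L^1([-\pi,\pi])$. Let
$n\ge1$, $X^n=(X_1,\ldots,X_n)$ and $2p(X^n)\le p<\infty$. Then, for
$f_1,\ldots,f_n$ as in Theorem \ref{main},
\[
\Big|\E\prod_{i=1}^nf_i(X_i)\Big|\le
\frac{2^{\frac n2}}{(4G(f))^{\frac n{2p}}}\prod_{i=1}^n\big(\E|f_i(X_i)|^p\big)^{\frac1p}.
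\]
\end{theorem}

This implies the estimate derived in \cite[Section 3]{W1} from the strong
Szeg\H{o} limit theorem, under stronger assumptions on $f$. The statement
printed as \cite[Th.\,1.4]{W1} differs from that estimate by a misprinted
exponent; see Remark \ref{rstat} and Section \ref{misprint}.

\section{\bf Proof of Theorem \ref{main}.}\label{s2}

For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. The
centered Gaussian density with positive definite covariance matrix $A$ is
\[
\varphi_A(x)=(2\pi)^{-\frac n2}\det(A)^{-\frac12}e^{-\frac12\langle x,A^{-1}x\rangle}.
\]
Thus $X$ has density $\varphi_C$ and $Y$ has density $\varphi_D$. Define $q$ by
$\frac1p+\frac1q=1$.

\begin{proof}[Proof of Theorem \ref{main}]
Since $|x_ix_j|\le\frac12(x_i^2+x_j^2)$ and $C$ is symmetric,
\begin{equation}\label{rows}
\langle x,Cx\rangle\le\sum_{i=1}^nx_i^2\sum_{j=1}^n|C_{ij}|
\le p(X)\,\langle x,Dx\rangle,\qquad x\in\R^n.
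\end{equation}
Inversion reverses the order of positive definite matrices, so
$D^{-1}\le p(X)\,C^{-1}$. As $p\ge2p(X)$, we get
\begin{equation}\label{forms}
\frac1p\,D^{-1}+\frac1q\,(2C)^{-1}\le\Big(\frac{p(X)}p+\frac1{2q}\Big)C^{-1}\le C^{-1}.
\end{equation}
Hence the ratio $\varphi_C/(\varphi_D^{1/p}\varphi_{2C}^{1/q})$ is largest at the
origin, where it equals
\[
\frac{\det(D)^{\frac1{2p}}\det(2C)^{\frac1{2q}}}{\det(C)^{\frac12}}
=2^{\frac n{2q}}\Big(\frac{\det D}{\det C}\Big)^{\frac1{2p}}=K.
\]
By H\"older's inequality and $\int\varphi_{2C}=1$,
\[
\E|F(X)|=\int_{\R^n}|F|\,\varphi_C
\le K\int_{\R^n}|F|\,\varphi_D^{1/p}\,\varphi_{2C}^{1/q}
\le K\Big(\int_{\R^n}|F|^p\varphi_D\Big)^{\frac1p}.
\]
This is \eqref{general}. For $F(x)=\prod_if_i(x_i)$ the last integral factors as
$\prod_i\E|f_i(X_i)|^p$, which gives \eqref{product}.
\end{proof}

\begin{remark}\label{rbeta}
The assumption on $p$ served only for the last inequality in \eqref{forms}.
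Writing $\beta C$ in place of $2C$, we see that \eqref{general} and
\eqref{product} hold with the constant
\begin{equation}\label{beta}
\beta^{\frac n{2q}}\Big(\frac{\det D}{\det C}\Big)^{\frac1{2p}}
\qquad\text{whenever}\quad p>1,\quad\beta>0,\quad\frac{p(X)}p+\frac1{q\beta}\le1.
\end{equation}
Every $p>p(X)$ is therefore allowed, with $\beta=(p-1)/(p-p(X))$. If $a>1$ and
$p\ge a\,p(X)$, one may take $\beta=(1-1/a)^{-1}$. This gives
\cite[Th.\,2.3]{W2}, as stated in \cite[Th.\,1.1]{W3}.
\end{remark}

\section{\bf Proof of Theorem \ref{stat}.}\label{s3}

Let $\Gamma_n$ be the covariance matrix of $X^n$. The next lemma is a classical
fact from Szeg\H{o}'s theory of Toeplitz forms \cite{GS}. We include a standard
proof.

\begin{lemma}\label{szego}
Under the assumptions of Theorem \ref{stat}, $\Gamma_n$ is positive definite and
$\det(\Gamma_n)\ge G(f)^n$.
\end{lemma}

\begin{proof}
Let $u^1,\ldots,u^n$ be an orthonormal basis of eigenvectors of $\Gamma_n$, with
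eigenvalues $\mu_1,\ldots,\mu_n$, and put
$w_k(t)=\frac1{2\pi}|\sum_{j=1}^nu^k_je^{ijt}|^2$. Each $w_k$ is a probability
density on $[-\pi,\pi]$, and
\[
\int_{-\pi}^{\pi}fw_k=\langle u^k,\Gamma_nu^k\rangle=\mu_k,
\qquad\qquad\sum_{k=1}^nw_k(t)=\frac n{2\pi}.
\]
As $f>0$ almost everywhere, $\mu_k>0$. Jensen's inequality gives
$\log\mu_k\ge\int_{-\pi}^{\pi}w_k\log f$, and it remains to sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stat}]
Apply \eqref{beta} with $C=\Gamma_n$, $D=I$ and $\beta=2/q$, which is allowed
since $p\ge2p(X^n)$. By Lemma \ref{szego}, the resulting constant is at most
$(2/q)^{\frac n{2q}}G(f)^{-\frac n{2p}}$. Since $p\ge2$, Bernoulli's inequality
gives $q^{p/q}=(1+\frac1{p-1})^{p-1}\ge2$. Therefore
\[
(2/q)^{\frac n{2q}}\le2^{\frac n{2q}}\,2^{-\frac n{2p}}=2^{\frac n2}\,4^{-\frac n{2p}}.
\qedhere
\]
\end{proof}

\begin{remark}\label{rstat}
In \cite{W1} the Fourier coefficients $c_k$ of $\log f$ satisfy
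$\sum|c_k|<\infty$ and $\sum|k||c_k|^2<\infty$. With
$b(f)=\exp\sum_{k\ge1}kc_kc_{-k}$, the constant reached at the end of Section 3
there is
\begin{equation}\label{wconst}
(1+\delta_n)\,b(f)^{-\frac1{2p}}\,\frac{2^{\frac n2}}{(2G(f))^{\frac n{2p}}},
\qquad\delta_n\downarrow0.
\end{equation}
Theorem \ref{stat} yields this bound with the explicit choice
$\delta_n=2^{-n}b(f)$, because $\delta_n^{1/(2p)}\le1+\delta_n$.
\end{remark}

\section{\bf Examples.}\label{s4}

\subsection{Extremal functions}
We determine the best constant in \eqref{general}. Let $C$ be positive definite,
let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of the correlation matrix
$D^{-1/2}CD^{-1/2}$, and let $p>\max_j\lambda_j$. By \eqref{rows}, this includes
all $p>p(X)$. The relation
\[
\frac1p\,D^{-1}+\frac1q\,M^{-1}=C^{-1}
\]
defines a positive definite matrix $M$, and
$\det M=\det C\cdot\prod_j\frac{p-1}{p-\lambda_j}$. Hence
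\[
\varphi_C=K_*\,\varphi_D^{1/p}\varphi_M^{1/q},\qquad\text{where}\quad
K_*=\Big(\frac{\det D}{\det C}\Big)^{\frac1{2p}}
\prod_{j=1}^n\Big(\frac{p-1}{p-\lambda_j}\Big)^{\frac1{2q}}.
\]
H\"older's inequality gives \eqref{general} with $K_*$ in place of $K$, and
equality holds for $F=(\varphi_M/\varphi_D)^{1/p}$. This computation amounts to
the known formula for the R\'enyi divergence of two Gaussian laws. In the range
$p>\max_j\lambda_j$, it recovers \cite[Th.\,1.2]{W3} with the additional factor
$q^{-n/(2q)}$.

The numbers $(p-\lambda_j)/(p-1)$ have arithmetic mean $1$, so their product is
at most $1$, and $K_*\ge(\det D/\det C)^{1/(2p)}$. Thus the determinant cannot
be removed from \eqref{general}, although by \cite{CDP} it can be removed from
\eqref{product}.

\subsection{A moving average}\label{misprint}
The statement of \cite[Th.\,1.4]{W1} has $b(f)^{-n/(2p)}$ where \eqref{wconst}
has $b(f)^{-1/(2p)}$. The following example shows that \eqref{wconst} is the
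correct reading. Let $X_j=(2\xi_j+\xi_{j-9})/\sqrt5$, where the $\xi_j$ are
independent standard Gaussian variables. Then $p(X^n)\le9/5$, so $p=4$ is
allowed for all $n$. Moreover $f(t)=\frac45|1+\frac12e^{9it}|^2$, so that
\[
\log f(t)=\log\frac45+\sum_{k\ge1}\frac{(-1)^{k-1}}{k2^k}\big(e^{9ikt}+e^{-9ikt}\big),
\qquad G(f)=\frac45,\qquad b(f)=\Big(\frac43\Big)^9>10.
\]
The printed constant would be $(1+\delta_n)(10/b(f))^{n/8}$, which tends to $0$.
But taking every $f_i$ to be the indicator of $[-r,r]$ and letting $r\to\infty$
shows that any valid constant is at least $1$.

\begin{thebibliography}{99}

\bibitem{BL} H. J. Brascamp and E. H. Lieb, (1976) Best constants in Young's
inequality, its converse, and its generalization to more than three functions,
\emph{Adv. in Math.} {\bf 20}, 151--173.

\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, (2015) Improved H\"older and
reverse H\"older inequalities for Gaussian random vectors, \emph{Adv. in Math.}
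{\bf 280}, 643--689; arXiv:1306.2410.

\bibitem{GS} U. Grenander and G. Szeg\H{o}, (1958) \emph{Toeplitz forms and their
applications}, Univ. of California Press, Berkeley and Los Angeles.

\bibitem{KLS} A. Klein, L. J. Landau and D. S. Shucker, (1982) Decoupling
inequalities for stationary Gaussian processes, \emph{Ann. Probab.} {\bf 10},
702--708.

\bibitem{OH} Y. Ohnishi and J. Honorio, (2020) Novel change of measure
inequalities with applications to PAC-Bayesian bounds and Monte Carlo
estimation, arXiv:2002.10678.

\bibitem{O} A. M. Ostrowski, (1952) Note on bounds for determinants with dominant
principal diagonal, \emph{Proc. Amer. Math. Soc.} {\bf 3}, 26--30.

\bibitem{W1} M. Weber, (2018) An application of Brascamp-Lieb's inequality,
arXiv:1810.04402.

\bibitem{W2} M. Weber, (2024) Decoupling inequalities and decoupling coefficients
of Gaussian processes, \emph{Sankhya A} {\bf 86}, 661--698.

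\bibitem{W3} M. Weber, (2025) A general decoupling inequality for finite Gaussian
vectors, arXiv:2504.17940.

\end{thebibliography}
\end{document}
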